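\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

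\title{The optimal stability of minimizer selection in non-unique convex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2.8em}

\begin{abstract}
Quadratic growth makes the solution set of a convex empirical risk minimization (ERM) problem stable, but a solver must return one point of that set. We determine how stable this point can be in a Hilbert space. With growth constant $\mu$ and solutions in a ball of radius $R$, a $\delta$-Lipschitz perturbation of the loss moves the set by $O(\delta/\mu)$, whereas the best selection moves by $\Theta((\delta/\mu)\log(\mu R/\delta))$ in the worst case. Under uniform perturbations, selection costs exactly the square root of a logarithm. The limit of the proximal point method attains both rates. For $n$ independent observations with convex Lipschitz losses, the optimal root-mean-square sensitivity to one observation has order $\sqrt{\log n}/n$. Rules that depend only on the solution set, such as the minimum-norm rule, are polynomially less stable in the worst case.
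\end{abstract}

\section{Introduction}

A convex empirical loss $\Lcal_{\Dcal}$ on a Hilbert space $\Hcal$ may have many minimizers. When the output of a solver changes with the dataset $\Dcal$, the cause may be a movement of the solution set or a different choice within it. Bounja, Laayouni and Sakat \citep{bounja2026} propose to separate these two effects, and they analyze the first. In particular, under quadratic growth with constant $\mu$, a uniform perturbation of size $\varepsilon$ moves the solution set by $O(\sqrt{\varepsilon/\mu})$. A $\delta$-Lipschitz perturbation moves it by $O(\delta/\mu)$ \citep{bonnans2000}. Any further instability can be blamed on the solver only if another solver would avoid it. The separation therefore depends on the following question: \emph{when the solution set is stable, how stable is the best selection from it?}

For strongly convex losses there is nothing to select, and the set-level estimate is the classical stability bound for ERM \citep{bousquet2002,shalev2010}. Without uniqueness, Charles and Papailiopoulos \citep{charles2018} obtain uniform stability by assuming that the minimizer chosen for one sample is the projection of the minimizer chosen for a neighboring sample. They raise the design of such a rule, for general losses, as an open problem. Nguyen-Cung and Nguyen \citep{nguyen2026} recently proved fast excess-risk bounds under quadratic growth by an argument that bypasses the selected point. In convex geometry, it is known that no selector of bounded convex sets in infinite dimensions is Lipschitz for the Hausdorff distance \citep{przeslawski1989,benyamini2000}. This does not settle the question, because a solver sees the whole loss, and we shall find that this information improves the exponent. Finally, the reproducibility bounds of \citep{ahn2022} concern approximate minimization by first-order methods with inexact oracles. Here the solver knows the loss exactly and has unlimited computational power.

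We answer the question up to universal constants. Throughout, $R$ bounds the norms of the minimizers. The results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=2pt]
\item \emph{Optimal selection.} For the two kinds of perturbation, the best worst-case displacements are
\[
\frac{\delta}{\mu}\log\frac{\mu R}{\delta}
\qquad\text{and}\qquad
\sqrt{\frac{\varepsilon}{\mu}\log\frac{\mu R^2}{\varepsilon}},
\]
and the proximal point method attains both (Theorem~\ref{thm:main}). The main work is the lower bound, which holds for every selection and even for smooth losses.
\item \emph{Optimal stability under resampling.} For $n$ independent observations and convex $\Lambda$-Lipschitz losses, the optimal on-average stability of an exact minimizer has order $\Lambda\sqrt{\log n}/(\mu n)$ (Theorem~\ref{thm:iid}). It follows that the rule sought in \citep{charles2018} need not exist, even for linear losses.
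\item \emph{The cost of tie-breaking.} If the choice depends only on the solution set, the optimal rates in (i) deteriorate to $\sqrt{R\delta/\mu}$ and $(R^2\varepsilon/\mu)^{1/4}$ (Proposition~\ref{prop:tie}).
\end{enumerate}

\section{Variational setting}

Let $\Hcal$ be an infinite-dimensional real Hilbert space. We regard finite-dimensional Euclidean spaces as subspaces of $\Hcal$, and we extend a function defined on a closed convex set by $+\infty$. The closed ball of radius $R$ is $B(0,R)$, and $d_H$ is the Hausdorff distance. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\begin{definition}[Losses with quadratic growth]
For $\mu,R>0$, let $\Qcal(\mu,R)$ be the class of proper, convex, lower semicontinuous $\Lcal:\Hcal\to\R\cup\{+\infty\}$ such that $\Ccal_\Lcal:=\argmin\Lcal$ is a nonempty subset of $B(0,R)$ and
\[
\Lcal(x)-\min\Lcal\ \ge\ \frac\mu2\dist(x,\Ccal_\Lcal)^2\qquad\text{for all }x\in\Hcal.
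\]
Two losses with the same effective domain are \emph{$\delta$-Lipschitz close} if their difference is $\delta$-Lipschitz on that domain. They are \emph{$\varepsilon$-uniformly close} if the difference is at most $\varepsilon$ in absolute value there.
\end{definition}

\begin{definition}[Optimal moduli]
A \emph{selection} is a map $A:\Qcal(\mu,R)\to\Hcal$ with $A(\Lcal)\in\Ccal_\Lcal$. Set
\[
\omega_{\rm Lip}(\delta):=\inf_A\ \sup_{\Lcal,\Lcal'}\|A(\Lcal)-A(\Lcal')\|,
\]
where $A$ ranges over selections and $\Lcal,\Lcal'$ over $\delta$-Lipschitz close pairs in $\Qcal(\mu,R)$. Define $\omega_{\rm unif}(\varepsilon)$ in the same way with $\varepsilon$-uniformly close pairs.
\end{definition}

These moduli are to be compared with the known estimates for the set \citep{bonnans2000,bounja2026}.

\begin{lemma}[Stability of the solution set]\label{lem:set}
Let $\Lcal,\Lcal'\in\Qcal(\mu,R)$. If they are $\delta$-Lipschitz close, then $d_H(\Ccal_\Lcal,\Ccal_{\Lcal'})\le2\delta/\mu$, and $\Lcal'-\min\Lcal'\le2\delta^2/\mu$ on $\Ccal_\Lcal$. If they are $\varepsilon$-uniformly close, then $d_H(\Ccal_\Lcal,\Ccal_{\Lcal'})\le2\sqrt{\varepsilon/\mu}$.
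\end{lemma}

\begin{proof}
Let $x\in\Ccal_\Lcal$ and let $y$ be its projection onto $\Ccal_{\Lcal'}$. Then
\[
\frac\mu2\|x-y\|^2\le\Lcal'(x)-\Lcal'(y)\le(\Lcal'-\Lcal)(x)-(\Lcal'-\Lcal)(y).
\]
The right side is at most $\delta\|x-y\|$ in the first case and $2\varepsilon$ in the second. The same argument applies with $\Lcal$ and $\Lcal'$ exchanged.
\end{proof}

Our examples use a standard kernel. For a finite set $X$ and $q\in(0,1)$, there are unit vectors $\psi(u)$, $u\subset X$, in a finite-dimensional space such that
\begin{equation}\label{eq:kernel}
\ip{\psi(u)}{\psi(v)}=q^{|u\triangle v|}.
\end{equation}
Indeed, take unit vectors $e_0,e_1\in\R^2$ with inner product $q$ and put $\psi(u)=\bigotimes_{i\in X}e_{\mathbf 1[i\in u]}$.

\section{Failure of Lipschitz selection}

We construct a finite family of losses indexed by the vertices of a graph. Adjacent losses are $O(1)$-Lipschitz close, yet every selection moves by order $N$ along some edge, where $N$ is proportional to the logarithm of the radius.

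Fix $N\ge1$. For $1\le j\le N$ set
\[
\tau_j=8^{2N-j},\qquad T_j=2^{11}\tau_j,\qquad q_j=1-\frac1{T_j},\qquad p_j=\sqrt{1-q_j^2},\qquad r_j=\sqrt{jT_j}.
\]
These numbers satisfy
\begin{equation}\label{eq:param}
\frac1{T_j}\le p_j^2\le\frac2{T_j},\qquad r_{j+1}\le\frac{r_j}2,\qquad N^2\le r_j\le T_j,\qquad r_1=16\cdot8^N.
\end{equation}
In a graph with path metric $d$, let $E_\tau(u)$ be the set of oriented edges $e=(e^-,e^+)$ with $d(u,e^+)=d(u,e^-)+1\le\tau$. These are the edges within distance $\tau$ of $u$, pointing away from $u$.

The graph in the next lemma is the $\mathbb Z_2$-homology cover used in \citep{arzhantseva2012,ostrovskii2012}. The orthonormal system is familiar from representations of groups acting on trees \citep{pytlik1986}.

\begin{lemma}[Local frames]\label{lem:graph}
There are a finite $3$-regular graph with vertex set $V$ and girth greater than $4T_1$, finite-dimensional spaces $H_1,\dots,H_N$, and unit vectors $\psi_j(u)\in H_j$, $u\in V$, with the following properties. Put
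\[
\phi_j(e):=\frac{\psi_j(e^+)-q_j\psi_j(e^-)}{p_j},\qquad W_j:=\conv\{\psi_j(v):v\in V\}.
\]
For all $j$, all $u,v\in V$ and all integers $1\le\tau\le T_1$:
\begin{enumerate}[label=(\alph*),leftmargin=22pt,itemsep=1pt]
\item $\ip{\psi_j(u)}{\psi_j(v)}$ is positive, and equals $q_j^{d(u,v)}$ if $d(u,v)\le 4T_1$;
\item $\psi_j(u)$ and the vectors $\phi_j(e)$, $e\in E_\tau(u)$, are orthonormal;
\item $\sum_{e\in E_\tau(u)}\ip{y}{\phi_j(e)}^2\le\tau p_j^2$ for every $y\in W_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $g\ge T_1$ such that $3\cdot2^{T_1}q_1^{2(g-T_1)}\le1$. There are finite $3$-regular graphs of arbitrarily large girth \citep{erdos1963}. Take one of girth greater than $4g$, with edge set $X$, and fix one of its vertices $o$. Let $V$ consist of the sets $u\subset X$ whose boundary modulo $2$ is $o+\pi(u)$ for some, necessarily unique, vertex $\pi(u)$. Join $u$ to $u\triangle\{e\}$ for each of the three edges $e$ at $\pi(u)$. Then $\pi$ is a covering map, so the new graph is $3$-regular and has girth greater than $4g$.

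Let $h(u,v)=|u\triangle v|\le d(u,v)$. If $h(u,v)\le4g$, then $u\triangle v$ is a forest with boundary $\pi(u)+\pi(v)$. It is therefore a possibly empty path from $\pi(u)$ to $\pi(v)$. Switching its edges in order shows that $d(u,v)=h(u,v)$. Thus the vectors \eqref{eq:kernel} with $q=q_j$ satisfy (a).

For an oriented edge $e$ we have $\|\phi_j(e)\|=1$ and
\begin{equation}\label{eq:innov}
\ip{\psi_j(v)}{\phi_j(e)}=
\begin{cases}
0,&h(v,e^+)=h(v,e^-)+1,\\
p_jq_j^{h(v,e^+)},&h(v,e^+)=h(v,e^-)-1.
\end{cases}
\end{equation}
The ball of radius $g$ around $u$ is a tree on which $h$ is the tree metric. For $v$ in this ball and $e\in E_\tau(u)$, the second case of \eqref{eq:innov} occurs only if $e$ lies on the path from $u$ to $v$. Hence $\phi_j(e)$ is orthogonal to $\psi_j(u)$, and to $\phi_j(e')$ for every other $e'\in E_\tau(u)$ that is no farther from $u$ than $e$. This proves (b).

By convexity it suffices to prove (c) for $y=\psi_j(v)$. If $d(u,v)\le g$, at most $\tau$ terms are nonzero and each is at most $p_j^2$. Otherwise $h(u,v)>g$, and \eqref{eq:innov} bounds the sum by $3\cdot2^\tau p_j^2q_j^{2(g-\tau)}\le p_j^2$.
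\end{proof}

The loss at $u$ will force the $j$th block of every minimizer to lie near $r_j\psi_j(u)$. That block must then move by about $\sqrt j$ along a typical edge, and the $N$ blocks together by about $N$. A direct penalty on the distance to $r_j\psi_j(u)$ would have a gradient that also changes by $\sqrt j$. We avoid this by comparing block $j$ with an average of the preceding blocks, each read in its own frame at $u$. The leading effect of changing $u$ is then an orthogonal transformation, which leaves the penalty unchanged.

\begin{proposition}[A family without a stable selection]\label{prop:hard}
There are universal constants $0<c_0\le1$ and $C_0\ge2$ with the following property. For every $N\ge1$ there are convex functions $F_u$, $u\in V$, on a common polytope $W\subset B(0,C_0^N)$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item $F_u\in\Qcal(c_0,C_0^N)$ for every $u$;
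\item for adjacent $u,v$, the functions $F_u,F_v$ are $C_0$-Lipschitz close and $C_0N$-uniformly close;
\item for every choice of points $A(u)\in\argmin F_u$, there are adjacent $u,v$ with $\|A(u)-A(v)\|\ge N/12$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the constraints.}
Let $W=\prod_{j=1}^Nr_jW_j\subset\bigoplus_jH_j$. By \eqref{eq:param}, $W\subset B(0,2r_1)\subset B(0,256^N)$. For a vertex $u$ and an oriented edge $e$, define linear forms of $x=(x_1,\dots,x_N)$ by
\[
m_j^u=\ip{x_j}{\psi_j(u)}/r_j,\qquad b_j^e=\ip{x_j}{\phi_j(e)}/r_j.
\]
For $k<j$ let $\alpha_{jk}=2k/(j(j-1))$, so that $\sum_{k<j}\alpha_{jk}=1$ when $j\ge2$. Since $r_kp_k\ge\sqrt k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
\sum_{k<j}\alpha_{jk}\frac{\|x_k\|}{r_kp_k}\le\Big(\sum_{k<j}\frac{\alpha_{jk}^2}{k}\Big)^{1/2}\|x\|\le\frac2j\|x\|.
\end{equation}
For $j\ge2$ put
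\[
\bar m_j^u=\sum_{k<j}\alpha_{jk}m_k^u,\qquad
M_j^u=m_j^u-2\bar m_j^u,\qquad
B_j^e=b_j^e-2\sum_{k<j}\alpha_{jk}\frac{p_j}{p_k}b_k^e,
\]
\[
S_j^u=\sum_{e\in E_{\tau_j}(u)}\Big(1-\frac{d(u,e^-)}{\tau_j}\Big)(B_j^e)^2.
\]
With $\eta=1/16$, define the convex functions $c_1^u=2(1-m_1^u)-\eta$ and, for $j\ge2$,
\begin{align}
c_j^u&=(M_j^u)^2+S_j^u-4\bar m_j^u+3-\eta\label{eq:c1}\\
&=2(1-m_j^u)+(M_j^u+1)^2+S_j^u-\eta.\label{eq:c2}
\end{align}
On $W$, Lemma~\ref{lem:graph} and the triangle inequality give
\begin{equation}\label{eq:onW}
0\le m_j^u\le1,\qquad|b_j^e|\le p_j,\qquad\sum_{e\in E_\tau(u)}(B_j^e)^2\le9\tau p_j^2\quad(\tau\le T_1).
\end{equation}
In particular $0\le S_j^u\le18/2^{11}\le\eta/4$, and for every $j\ge1$,
\begin{equation}\label{eq:crange}
2(1-m_j^u)-\eta\le c_j^u\le6\qquad\text{on }W.
\end{equation}
By Lemma~\ref{lem:graph}(b), the inequality $p_j\ge p_k$ for $k<j$, and \eqref{eq:key}, we also have the operator norm bound
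\begin{equation}\label{eq:op}
\big\|x\mapsto\big(M_j^u,(B_j^e)_{e\in E_\tau(u)}\big)\big\|\le\frac1{r_j}+\frac{4p_j}{j}\lesssim\frac1{r_j}\qquad(\tau\le T_1).
\end{equation}
The form $\bar m_j^u$ has norm at most $1/r_j$. Consequently $\|\nabla c_j^u\|\lesssim1/r_j$ on $W$ for all $j$.

\medskip\noindent\emph{Step 2: variation along an edge.}
We claim that for adjacent $u,v$,
\begin{equation}\label{eq:var}
|c_j^v-c_j^u|\lesssim\frac1{T_j},\qquad\|\nabla c_j^v-\nabla c_j^u\|\lesssim\frac1{r_j^2}\qquad\text{on }W.
\end{equation}
Let $a=(u,v)$ and $\bar a=(v,u)$. The definition of $\phi_k$ gives
\begin{equation}\label{eq:reflect}
\begin{pmatrix}m_k^v\\ b_k^{\bar a}\end{pmatrix}
=O_k\begin{pmatrix}m_k^u\\ b_k^{a}\end{pmatrix},
\qquad O_k=\begin{pmatrix}q_k&p_k\\ p_k&-q_k\end{pmatrix},
\end{equation}
and $O_k$ is orthogonal. Write $\nu_k=|m_k^u|+|b_k^a|/p_k$. Then
\begin{equation}\label{eq:nu}
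\nu_k\le2\ \text{ on }W,\qquad\nu_k\le\frac{2\|x_k\|}{r_kp_k}\ \text{ for all }x,
\end{equation}
and \eqref{eq:reflect} gives $|m_k^v-m_k^u|\le2\nu_k/T_k$. For $j=1$ this proves \eqref{eq:var}, because $r_1^2=T_1$.

Let $j\ge2$. Consider the column vectors $P=(M_j^u,B_j^a)$ and $P'=(M_j^v,B_j^{\bar a})$. Substituting \eqref{eq:reflect}, we find $P'=O_jP+\xi$, where
\[
\xi=-2\sum_{k<j}\alpha_{jk}
\begin{pmatrix}(q_k-q_j)m_k^u-(p_j^2-p_k^2)\,b_k^a/p_k\\[2pt] -(q_k-q_j)\,p_j\,b_k^a/p_k\end{pmatrix}.
\]
Note that $\xi$ does not involve $x_j$. Since $0\le q_k-q_j\le1/T_j$ and $0\le p_j^2-p_k^2\le2/T_j$,
\[
\|\xi\|+|\bar m_j^v-\bar m_j^u|\lesssim\frac1{T_j}\sum_{k<j}\alpha_{jk}\nu_k.
\]
By \eqref{eq:nu} and \eqref{eq:key}, the linear maps $\xi$ and $\bar m_j^v-\bar m_j^u$ take values of size $O(1/T_j)$ on $W$ and have operator norm $O(1/(jT_j))=O(1/r_j^2)$.

The edge $a$ has weight $1$ in $S_j^u$, and $\bar a$ has weight $1$ in $S_j^v$. Every other edge in either sum points away from both $u$ and $v$, and its two weights differ by at most $1/\tau_j$. Thus \eqref{eq:c1} and $\|O_jP\|=\|P\|$ give
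\[
c_j^v-c_j^u=2\ip{O_jP}{\xi}+\|\xi\|^2-4(\bar m_j^v-\bar m_j^u)+\sum_{e\in E_{\tau_j+1}(u)}\gamma_e(B_j^e)^2,
\qquad|\gamma_e|\le\frac1{\tau_j}.
\]
By \eqref{eq:onW}, both $P$ and $(B_j^e)_{e\in E_{\tau_j+1}(u)}$ have size $O(1)$ on $W$. By \eqref{eq:op}, both have operator norm $O(1/r_j)$. Hence on $W$ each of the four terms is $O(1/T_j)$ and has gradient $O(1/r_j^2+1/(T_jr_j))$. As $r_j\le T_j$, this proves \eqref{eq:var}.

\medskip\noindent\emph{Step 3: the losses and property (ii).}
We combine the constraints so that their variations do not accumulate over $j$. Let
\[
\Omega=\Big\{w\in[0,\infty)^N:\sum_j\frac{w_j}{r_j}\le1\Big\},\qquad
\Phi(z)=\max_{w\in\Omega}\Big(\ip wz-\frac12\|w\|^2\Big).
\]
The function $\Phi$ is convex, nonnegative and nondecreasing in each coordinate, and it vanishes when $z\le0$. Its gradient is the metric projection onto $\Omega$. Define convex functions on $W$ by
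\[
F_u=\Phi(z^u),\qquad z^u=(r_1c_1^u,\dots,r_Nc_N^u).
\]
Let $u,v$ be adjacent, and put $w^u=\nabla\Phi(z^u)\in\Omega$. By \eqref{eq:var} and \eqref{eq:param},
\[
|z_j^v-z_j^u|\lesssim\frac{r_j}{T_j}=\frac j{r_j}\le\frac1N.
\]
Projections are nonexpansive, so $\sum_j|w_j^v-w_j^u|\le\sqrt N\|z^v-z^u\|\lesssim1$. Steps 1 and 2 now give
\[
\|\nabla F_v-\nabla F_u\|\le\sum_jw_j^u\|\nabla z_j^v-\nabla z_j^u\|+\sum_j|w_j^v-w_j^u|\,\|\nabla z_j^v\|
\lesssim\sum_j\frac{w_j^u}{r_j}+1\le2.
\]
The definition of $\Phi$ also gives $|F_v-F_u|\le\max_jr_j|z_j^v-z_j^u|\lesssim N$. This proves (ii).

\medskip\noindent\emph{Step 4: quadratic growth.}
Fix $u$ and omit it from the superscripts. Let $K=\{x\in W:c_j(x)\le0\text{ for all }j\}$. Fix $x\in W$, and write $z=z(x)$ and $\rho=\|z_+\|$, where $z_+$ is the coordinatewise positive part. We show that $K$ is nonempty and that
\begin{equation}\label{eq:qg}
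F_u(x)\ge\rho^2/72,\qquad\dist(x,K)\lesssim\rho.
\end{equation}
Since $F_u=0$ on $K$, this gives $\argmin F_u=K$ and proves (i).

For the first inequality, assume $\rho>0$ and let $I=\{j:r_j\ge\rho/12\}$. The bound $z_j\le6r_j$ and the geometric decay of $r_j$ imply
\[
\sum_{j\notin I}(z_j)_+^2\le\frac{\rho^2}3,\qquad\sum_{j\in I}\frac{(z_j)_+}{r_j}\le24.
\]
Thus $w=z_+\mathbf 1_I/24$ lies in $\Omega$, and $\Phi(z)\ge\frac1{48}\sum_{j\in I}(z_j)_+^2\ge\rho^2/72$.

For the second, let $t_0=0$, $t_{N+1}=1$, and
\[
t_j=\min\Big\{1,\ \frac2\eta\max_{k\le j}(c_k(x))_+\Big\}\qquad(1\le j\le N).
\]
For $1\le k\le N+1$, let $x^{(k)}\in W$ be obtained from $x$ by replacing every block $j\ge k$ with $r_j\psi_j(u)$. Put $\tilde x=\sum_k(t_k-t_{k-1})x^{(k)}\in W$.

Suppose that $x^{(k)}$ has positive weight. Then $t_{k-1}<1$, so for $i<k$ we have $c_i(x)<\eta/2$, and hence $1-m_i(x)\le\eta$ by \eqref{eq:crange}. At the point $x^{(k)}$ it follows that $m_j=1$ and $0\le1-\bar m_j\le\eta$ for $j\ge\max\{k,2\}$. By \eqref{eq:c2},
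\[
c_j(x^{(k)})\le4\eta^2+\frac\eta4-\eta=-\frac\eta2\qquad(j\ge k),
\]
where the case $j=k=1$ is immediate from the definition of $c_1$. For $j<k$ we have $c_j(x^{(k)})=c_j(x)$, since $c_j$ depends only on the first $j$ blocks. Convexity and the choice of $t_j$ give
\[
c_j(\tilde x)\le-t_j\eta/2+(1-t_j)c_j(x)\le0.
\]
So $\tilde x\in K$. Its $j$th block is $(1-t_j)x_j+t_jr_j\psi_j(u)$, whence
\[
\|x-\tilde x\|^2\le4\sum_jr_j^2t_j^2\le\frac{16}{\eta^2}\sum_j\sum_{k\le j}4^{k-j}(z_k)_+^2\lesssim\rho^2.
\]
This completes the proof of \eqref{eq:qg}.

\medskip\noindent\emph{Step 5: every selection moves.}
We apply the Markov type argument of \citep{ball1992,linial2002} in each block. Let $(U_t)$ be the simple random walk on $V$, started from the uniform distribution. For any map $y$ from $V$ into a Hilbert space and any integer $T\ge1$,
\begin{equation}\label{eq:markov}
\E\|y(U_T)-y(U_0)\|^2\le T\,\E\|y(U_1)-y(U_0)\|^2.
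\end{equation}
To see this, diagonalize the symmetric transition matrix and use $1-\lambda^T\le T(1-\lambda)$ for $\lambda\in[-1,1]$.

Fix $j$, and let $T=T_j$ and $y(u)=A(u)_j/r_j$. Since $c_j^u(A(u))\le0$, \eqref{eq:crange} gives
\[
\|y(u)-\psi_j(u)\|^2\le2\big(1-m_j^u(A(u))\big)\le1/16.
\]
For its first $T$ steps the walk moves in a $3$-regular tree, so $\E\,d(U_0,U_T)\ge T/3$. By concavity, $1-q_j^{s}\ge(s/T)(1-e^{-1})$ for $0\le s\le T$. Hence
\[
\E\|\psi_j(U_T)-\psi_j(U_0)\|^2\ge\frac23(1-e^{-1})\ge(5/8)^2.
\]
By the triangle inequality in $L^2$, the left side of \eqref{eq:markov} is at least $(5/8-1/2)^2=1/64$. Summing over the blocks,
\[
\E\|A(U_1)-A(U_0)\|^2\ge\sum_{j=1}^N\frac{r_j^2}{64T_j}=\sum_{j=1}^N\frac j{64}\ge\frac{N^2}{128},
\]
which proves (iii).
\end{proof}

\section{Optimal stability via proximal iteration}

For $\Lcal\in\Qcal(\mu,R)$, consider the proximal point method \citep{rockafellar1976}
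\begin{equation}\label{eq:prox}
x_0=0,\qquad x_{k+1}=\argmin_{x\in\Hcal}\Big(\Lcal(x)+\frac\mu2\|x-x_k\|^2\Big).
\end{equation}
Two of its properties are standard. It converges linearly under quadratic growth (see \citep{drusvyatskiy2018}), and perturbations accumulate at most additively along nonexpansive steps, as in \citep{hardt2016}. Proposition~\ref{prop:hard} shows that no selection improves on the bound obtained by combining them.

\begin{theorem}[Optimal stability of selections]\label{thm:main}
For $0<\delta\le\mu R/2$ and $0<\varepsilon\le\mu R^2/2$,
\[
\omega_{\rm Lip}(\delta)\asymp\frac\delta\mu\log\frac{\mu R}\delta,
\qquad
\omega_{\rm unif}(\varepsilon)\asymp\sqrt{\frac\varepsilon\mu\log\frac{\mu R^2}\varepsilon}.
\]
The sequence \eqref{eq:prox} converges strongly to a minimizer $A_{\rm prox}(\Lcal)$, and this one selection attains both orders for all such $\delta$ and $\varepsilon$.
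\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $d_k=\dist(x_k,\Ccal_\Lcal)$ and let $y$ be the projection of $x_k$ onto $\Ccal_\Lcal$. Strong convexity of the objective in \eqref{eq:prox} gives
\[
\Lcal(x_{k+1})-\min\Lcal+\frac\mu2\|x_{k+1}-x_k\|^2+\frac\mu2\|x_{k+1}-y\|^2\le\frac\mu2d_k^2.
\]
By quadratic growth, $2d_{k+1}^2+\|x_{k+1}-x_k\|^2\le d_k^2$. Therefore $(x_k)$ converges to a minimizer, and $\|x_k-A_{\rm prox}(\Lcal)\|\le4R\,2^{-k/2}$.

Let $(x_k')$ be the sequence for a loss $\Lcal'\in\Qcal(\mu,R)$ with the same domain. Put $g=\Lcal'-\Lcal$ and $e_k=x_k-x_k'$. We have $\mu(x_k-x_{k+1})\in\partial\Lcal(x_{k+1})$, and likewise for $\Lcal'$. Adding the two subgradient inequalities yields
\begin{equation}\label{eq:step}
\mu\ip{e_{k+1}-e_k}{e_{k+1}}\le g(x_{k+1})-g(x_{k+1}').
\end{equation}
If $g$ is $\delta$-Lipschitz, then $\|e_{k+1}\|\le\|e_k\|+\delta/\mu$. If $|g|\le\varepsilon$, then $\|e_{k+1}\|^2\le\|e_k\|^2+4\varepsilon/\mu$. In these two cases $\|A_{\rm prox}(\Lcal)-A_{\rm prox}(\Lcal')\|$ is at most
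\[
k\delta/\mu+8R\,2^{-k/2}\qquad\text{and}\qquad2\sqrt{k\varepsilon/\mu}+8R\,2^{-k/2},
\]
respectively. Take $k=\lceil2\log_2(\mu R/\delta)\rceil$ in the first bound and $k=\lceil\log_2(\mu R^2/\varepsilon)\rceil$ in the second.

\emph{Lower bounds.} For $s>0$, rescale the family of Proposition~\ref{prop:hard} by setting
\[
\Lcal_u(x)=\frac{\mu s^2}{c_0}F_u(x/s).
\]
These losses lie in $\Qcal(\mu,sC_0^N)$. Adjacent ones are $(C_0\mu s/c_0)$-Lipschitz close and $(C_0N\mu s^2/c_0)$-uniformly close. Every selection moves by at least $sN/12$ along some edge.

For the first bound take $s=c_0\delta/(C_0\mu)$ and $N=\lfloor\log_{C_0}(R/s)\rfloor$. Then $sC_0^N\le R$ and $N\ge\max\{1,\log_{C_0}(\mu R/\delta)\}$, as required.

For the second take $s_0=\sqrt{c_0\varepsilon/\mu}/C_0$, $N=\lfloor\log_{C_0}(R/s_0)\rfloor$ and $s=s_0/\sqrt N$. Again $sC_0^N\le R$, and adjacent losses are $\varepsilon$-uniformly close. The displacement is at least $s_0\sqrt N/12$, with $N\ge\max\{1,\frac12\log_{C_0}(\mu R^2/\varepsilon)\}$.
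\end{proof}

\begin{remark}[Scope of the lower bounds]
The lower bounds concern one finite family, so they apply to a solver that knows the family and is given the index $u$. They also apply to the expected displacement of a randomized solver under any coupling, since the mean of a random minimizer is a minimizer.

Smoothness does not help either. Start from a family in $\Qcal(2\mu,R)$ and replace each loss by its Moreau envelope $x\mapsto\min_y(\Lcal(y)+\mu\|x-y\|^2)$. The envelopes have the same minimizers, lie in $\Qcal(\mu,R)$, and have $2\mu$-Lipschitz gradients on $\Hcal$. Uniform closeness is clearly preserved. The gradient of the envelope is $2\mu(x-y(x))$, where $y(x)$ attains the minimum. The computation \eqref{eq:step}, with $e_k=0$ and $2\mu$ in place of $\mu$, then shows that $\delta$-Lipschitz closeness is preserved too.
\end{remark}

\section{Quantitative stability under resampling}

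We now specialize to averages over $n\ge2$ observations.

\begin{assumption}[Finite sums]\label{ass:sum}
The set $W\subset B(0,R)$ is closed and convex, and $Z$ is countable. For each $z\in Z$, the function $\ell(\cdot,z)$ is convex and $\Lambda$-Lipschitz on $W$. For each $\Dcal=(z_1,\dots,z_n)\in Z^n$, the loss $\Lcal_\Dcal=\frac1n\sum_i\ell(\cdot,z_i)$ with domain $W$ belongs to $\Qcal(\mu,R)$.
\end{assumption}

Countability serves only to avoid questions of measurability. We write $\Ccal_\Dcal=\argmin\Lcal_\Dcal$. In this section a selection is any map $A$ on $Z^n$ with $A(\Dcal)\in\Ccal_\Dcal$, so it may inspect the individual observations.

\begin{corollary}[Replacing one observation]\label{cor:replace}
Under Assumption~\ref{ass:sum}, if $\Dcal$ and $\Dcal'$ differ in one entry, then
\[
\|A_{\rm prox}(\Lcal_\Dcal)-A_{\rm prox}(\Lcal_{\Dcal'})\|\lesssim\frac{\Lambda}{\mu n}\log\Big(2+\frac{\mu Rn}{\Lambda}\Big).
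\]
\end{corollary}

\begin{proof}
The losses are $\delta$-Lipschitz close with $\delta=2\Lambda/n$. Apply Theorem~\ref{thm:main} if $\delta\le\mu R/2$, and use the trivial bound $2R$ otherwise.
\end{proof}

For independent observations we can find the exact order on average. Let $P$ be a distribution on $Z$, and let $\Dcal=(z_i)$ and $\Dcal'=(z_i')$ be independent with law $P^n$. For $I\subset\{1,\dots,n\}$, let $\Dcal^I$ be obtained from $\Dcal$ by replacing $z_i$ with $z_i'$ for $i\in I$. Following \citep{lei2020}, set
\[
\beta_P(Y)^2=\frac1n\sum_{i=1}^n\E\|Y(\Dcal)-Y(\Dcal^{\{i\}})\|^2
\]
for a bounded map $Y:Z^n\to\Hcal$. We use the Hoeffding decomposition $Y=\sum_{U\subset\{1,\dots,n\}}Y_U$ \citep{efron1981}. Here $Y_U$ depends only on $(z_i)_{i\in U}$ and has mean zero in each of these variables. The terms are orthogonal in $L^2(P^n;\Hcal)$, whose norm we denote by $\|\cdot\|_2$, and
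\begin{equation}\label{eq:hoeff}
\E\|Y(\Dcal)-Y(\Dcal^I)\|^2=2\sum_{U\cap I\ne\emptyset}\|Y_U\|_2^2,
\qquad\beta_P(Y)^2=\frac2n\sum_U|U|\,\|Y_U\|_2^2.
\end{equation}

\begin{lemma}[One scale]\label{lem:scale}
Let $P$ be uniform on $Z=\{1,\dots,2n\}$. Let $u(\Dcal)\in\mathbb Z^{2n}$ be the vector of counts of $\Dcal$, and for two such vectors put $h(u,v)=\frac12\|u-v\|_1$. For every integer $2\le T\le n$ there are polytopes $K_T(u)$ in a finite-dimensional unit ball such that
\[
d_H(K_T(u),K_T(v))\le64\min\{1,h(u,v)/T\},
\]
and such that every map with $Y(\Dcal)\in K_T(u(\Dcal))$ has $\beta_P(Y)^2\ge1/(16T)$.
\end{lemma}

\begin{proof}
Let $q=1-1/T$. Encode $u$ by the set $\{(z,k):1\le k\le u_z\}$ and apply \eqref{eq:kernel} with $\sqrt q$. This gives unit vectors with $\ip{\psi(u)}{\psi(v)}=q^{h(u,v)}$. Let $K_T(u)$ consist of the points $y$ of their convex hull such that $\ip y{\psi(u)}\ge31/32$.

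On this hull, $|\ip y{\psi(u)-\psi(v)}|\le h(u,v)/T$, as one checks on the generators. Put $t=32h(u,v)/T$. If $t\le1$ and $y\in K_T(u)$, then the point $y'=(1-t)y+t\psi(v)$ satisfies $1-\ip{y'}{\psi(v)}\le(1-t)(1+t)/32$. So $y'\in K_T(v)$ and $\|y-y'\|\le2t$. If $t>1$, use the diameter bound $2$. This proves the first claim.

Let $|I|=T$ and $h=h(u(\Dcal),u(\Dcal^I))\le T$. Then $T-h$ is at most the number of pairs $(i,k)\in I^2$ with $z_i=z_k'$. Hence $\E h\ge T-T^2/(2n)\ge T/2$, and concavity gives
\[
\E\|\psi(u(\Dcal))-\psi(u(\Dcal^I))\|^2=2\,\E(1-q^h)\ge1-e^{-1}\ge(3/4)^2.
\]
Every point of $K_T(u)$ is within $1/4$ of $\psi(u)$, so $\E\|Y(\Dcal)-Y(\Dcal^I)\|^2\ge1/16$. By \eqref{eq:hoeff}, the average of the left side over all $I$ of size $T$ is at most $T\beta_P(Y)^2$.
\end{proof}

\begin{theorem}[Optimal on-average stability]\label{thm:iid}
Let $n\ge2$ and $\Lambda,\mu>0$.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
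\item Under Assumption~\ref{ass:sum}, for every $P$ there is a selection $A$, depending on $P$, with
\[
\beta_P(A)\lesssim\frac{\Lambda\sqrt{\log n}}{\mu n}.
\]
\item There are a problem satisfying Assumption~\ref{ass:sum} and a distribution $P$ such that every selection has $\beta_P(A)\gtrsim\Lambda\sqrt{\log n}/(\mu n)$. In this problem the functions $\ell(\cdot,z)$ are linear, $W$ is a polytope, and $R\lesssim\Lambda/\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After rescaling, assume that $\Lambda=1$ and $\mu n=1$. Subtracting constants, assume also that all the functions $\ell(\cdot,z)$ vanish at one point of $W$. The sum $G_\Dcal=n\Lcal_\Dcal$ has growth constant $1$, and $m(\Dcal)=\min G_\Dcal$ is bounded. We first show that
\begin{equation}\label{eq:resample}
\E\sup_{x\in\Ccal_\Dcal}\dist(x,\Ccal_{\Dcal^I})^2\le32|I|.
\end{equation}
As in \citep{nguyen2026}, we work with optimal values to avoid choosing minimizers. Let $g_i=\ell(\cdot,z_i')-\ell(\cdot,z_i)$, $x\in\Ccal_\Dcal$ and $y\in\Ccal_{\Dcal^I}$. Then
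\[
\frac12\dist(x,\Ccal_{\Dcal^I})^2\le G_{\Dcal^I}(x)-G_{\Dcal^I}(y)\le\sum_{i\in I}\big(g_i(x)-g_i(y)\big).
\]
For $i\in I$, Lemma~\ref{lem:set} with $\delta=2$ gives
\[
g_i(x)\le m(\Dcal^{\{i\}})-m(\Dcal)+8,\qquad
-g_i(y)\le m(\Dcal^{I\setminus\{i\}})-m(\Dcal^I)+8.
\]
The right sides do not depend on $x$ or $y$, and all the samples in them have law $P^n$. This proves \eqref{eq:resample}.

We now move from $\Dcal'$ to $\Dcal$ in a random order, projecting as we go. Let $\theta_1,\dots,\theta_n$ be independent uniform variables on $[0,1]$, independent of the samples, and let $J=\lceil\log_2n\rceil$. Put $I_j=\{i:\theta_i\le2^{-j}\}$ for $0\le j\le J$, and $I_{J+1}=\emptyset$. Let $x_0$ be the minimum-norm point of $\Ccal_{\Dcal'}$, and let $x_j$ be the projection of $x_{j-1}$ onto $\Ccal_{\Dcal^{I_j}}$. Define
\[
A(\Dcal)=\E[x_{J+1}\mid\Dcal].
\]
This point lies in the closed convex set $\Ccal_\Dcal$. Applying \eqref{eq:resample} conditionally on $\theta$, we see that $\Delta_j=x_j-x_{j-1}$ satisfies
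\[
\E\|\Delta_j\|^2\le32\,\E|I_{j-1}|=64n2^{-j}\qquad(1\le j\le J+1).
\]

For fixed $\zeta=(\Dcal',\theta)$, let $\Delta_{j,U}^\zeta$ be the Hoeffding components of $\Delta_j$ as a function of $\Dcal$. Put $a_{j,U}^2=\E_\zeta\|\Delta_{j,U}^\zeta\|_2^2$, so that $\sum_Ua_{j,U}^2\le64n2^{-j}$. The increment $\Delta_j$ does not depend on $(z_i)_{i\in I_j}$. Thus $\Delta_{j,U}^\zeta=0$ unless $U\cap I_j=\emptyset$. This event has probability at most $2\exp(-|U|2^{-j})$; for $j=J+1$ the bound holds because $|U|2^{-j}\le1/2$.

Since $x_0$ does not depend on $\Dcal$, we have $A_U=\sum_j\E_\zeta\Delta_{j,U}^\zeta$ for $U\ne\emptyset$. Two applications of the Cauchy--Schwarz inequality give
\[
|U|\,\|A_U\|_2^2\le2|U|\Big(\sum_je^{-|U|2^{-j}/2}a_{j,U}\Big)^2
\le2\Big(\sum_j|U|2^{-j}e^{-|U|2^{-j}}\Big)\sum_j2^ja_{j,U}^2.
\]
The last sum in parentheses is at most $2$, because $te^{-t}\le2\int_{t/2}^te^{-s}\,ds$. Summing over $U$ in \eqref{eq:hoeff} gives $\beta_P(A)^2\le512(J+1)$.

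(ii) Use the notation of Lemma~\ref{lem:scale}. Let $J=\lfloor\log_2n\rfloor$ and $K(u)=\prod_{j=1}^J2^{j/2}K_{2^j}(u)$. For count vectors $u,v$,
\begin{equation}\label{eq:fibers}
d_H(K(u),K(v))^2\lesssim\sum_j\min\{2^j,2^{-j}h(u,v)^2\}\lesssim h(u,v)\le\|u-v\|^2,
\end{equation}
where the last step uses that the coordinates are integers. Define
\[
C_u=\{u\}\times\Big\{\frac{\|u\|^2}{2n}\Big\}\times K(u),\qquad
W=\conv\bigcup_uC_u,\qquad\ell\big((p,t,y),z\big)=t-p_z.
\]
The losses are linear and $\sqrt2$-Lipschitz, and $W$ is a polytope in $B(0,2n)$. By \eqref{eq:fibers} and $\|u\|,\|v\|\le n$, we have $d_H(C_u,C_v)\lesssim\|u-v\|$.

Write $x\in W$ as a convex combination $\sum_v\lambda_vx_v$ with $x_v\in C_v$. If $u=u(\Dcal)$, then
\[
n\Lcal_\Dcal(x)+\frac{\|u\|^2}2=\frac12\sum_v\lambda_v\|u-v\|^2
\gtrsim\sum_v\lambda_v\dist(x_v,C_u)^2\ge\dist(x,C_u)^2.
\]
The left side vanishes on $C_u$. Hence $\Ccal_\Dcal=C_u$, and every $\Lcal_\Dcal$ has growth constant $c/n$ for a universal $c>0$. Applying Lemma~\ref{lem:scale} to each of the $J$ blocks of a selection gives $\beta_P(A)^2\ge J/16$.

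Finally, dilate $W$ by $s=c\Lambda/(\sqrt2\mu n)$ and multiply the linear losses by $\Lambda/\sqrt2$. The Lipschitz constant becomes $\Lambda$, the growth constant becomes $\mu$, the radius is at most $2ns$, and $\beta_P(A)\ge s\sqrt J/4$.
\end{proof}

\begin{remark}[Compatible selections need not exist]
Assumption~1 of \citep{charles2018} requires $A(\Dcal)$ to be the projection of $A(\Dcal')$ onto $\Ccal_\Dcal$ whenever the two samples differ in one entry. By Lemma~\ref{lem:set}, such a rule has $\beta_P(A)\le4\Lambda/(\mu n)$. For large $n$, no such rule exists in the problem of Theorem~\ref{thm:iid}(ii).
\end{remark}

\section{Tie-breaking as a selection mechanism}

Call a selection a \emph{tie-breaking rule} if it has the form $A(\Lcal)=\sigma(\Ccal_\Lcal)$. Minimizing a fixed strongly convex regularizer over the solution set is such a rule. In particular, so is the minimum-norm solution, which is the limit of Tikhonov regularization. The upper bound below is the classical H\"older continuity of nearest points (see \citep{szeptycki1982}). The lower bound shows that neither quadratic growth nor a different regularizer improves it.

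\begin{proposition}[Optimal stability of tie-breaking]\label{prop:tie}
Let $0<\delta\le\mu R/2$ and $0<\varepsilon\le\mu R^2/2$. If the infimum is restricted to tie-breaking rules, then $\omega_{\rm Lip}(\delta)$ and $\omega_{\rm unif}(\varepsilon)$ have orders $\sqrt{R\delta/\mu}$ and $(R^2\varepsilon/\mu)^{1/4}$, respectively. The minimum-norm rule attains both.
\end{proposition}

\begin{proof}
Let $x,x'$ be the minimum-norm points of closed convex sets $K,K'\subset B(0,R)$. Since $\ip x{y-x}\ge0$ for $y\in K$, we have $\ip x{x-x'}\le R\,d_H(K,K')$. Adding the symmetric inequality gives $\|x-x'\|^2\le2R\,d_H(K,K')$. The upper bounds follow from Lemma~\ref{lem:set}.

For the lower bounds, let $\kappa=\delta/(2\mu)$ in the first case and $\kappa=\sqrt{\varepsilon/\mu}$ in the second. Apply Lemma~\ref{lem:scale} with $n=T=\lceil64R/\kappa\rceil$, and dilate its polytopes by $R$. For any $\sigma$, two of these polytopes satisfy
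\[
d_H(K,K')\le\kappa,\qquad\|\sigma(K)-\sigma(K')\|\ge\frac R{4\sqrt T}\gtrsim\sqrt{R\kappa}.
\]
Let $M=\conv(K\cup K')$, and put
\[
\Lcal=\mu\dist(\cdot,M)^2+\mu\kappa\dist(\cdot,K),\qquad
\Lcal'=\mu\dist(\cdot,M)^2+\mu\kappa\dist(\cdot,K').
\]
These convex losses have solution sets $K$ and $K'$. They are $2\mu\kappa$-Lipschitz close and $\mu\kappa^2$-uniformly close. Every point of $M$ is within $\kappa$ of $K$, so with $d=\dist(x,K)$,
\[
\Lcal(x)\ge\mu\big((d-\kappa)_+^2+\kappa d\big)\ge\tfrac34\mu d^2.
\]
The same holds for $\Lcal'$, so both losses belong to $\Qcal(\mu,R)$.
\end{proof}

\section{Conclusion}

Under quadratic growth, the worst-case instability of an exact convex ERM solver has three sources. The solution set moves. Choosing a point from it costs a further logarithmic factor, which no solver avoids and which Theorem~\ref{thm:main} determines. Anything beyond this is due to the solver: the proximal point method loses only a constant, whereas tie-breaking loses a square root.

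Two questions remain open. For finite sums of convex losses with $\mu R\asymp\Lambda$, the optimal \emph{worst-case} sensitivity to one observation lies between the orders $\Lambda\sqrt{\log n}/(\mu n)$ and $\Lambda\log n/(\mu n)$, by Theorem~\ref{thm:iid} and Corollary~\ref{cor:replace}; we have determined only its on-average counterpart. Moreover, our examples have very large dimension, and we do not know the least dimension in which the full logarithm appears.

\end{document}
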